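\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textbf{#1}\par\noindent}{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Worst-Case Directed Transfer Function Asymptotics:\\ At Fixed Model Order, Testing One Influence Is as Hard as Estimating the Whole Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests of the hypothesis that the \textit{directed transfer function} (DTF) from one channel to another vanishes at all frequencies. The model is a stable Gaussian autoregression with $K$ channels and known order $p$, and the record length $n_s$ grows with $K$ and $p$ fixed. The hypothesis consists of $(K-1)p$ equations, and we show that $\chi^2_{(K-1)p}$ asymptotically bounds the likelihood ratio statistic at every fixed null model. Yet the smallest constant critical value that is valid uniformly near white noise has order $K^2p$. The difficulty extends to all tests. Measure an influence by the excess prediction error incurred by forbidding it. Then no test can reliably detect influences of size $cK^2/n_s$ uniformly near white noise, where $c>0$ is an absolute constant. For fixed $p$ this order is sharp, and it is the order of the error in estimating the whole network. Near another stable model the bound becomes $cK^2p/(n_s\log^2(Kp))$, provided that $\log p\le cK$. A direct link, by contrast, is detectable at a size that does not depend on $K$.
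\end{abstract}

\section{Introduction}
\label{sec:intro}

The \textit{directed transfer function} (DTF) \cite{KB} and \textit{partial directed coherence} (PDC) \cite{BS} are built, respectively, from the transfer matrix of a vector autoregression and from its inverse. Baccal\'a, Takahashi and Sameshima \cite{BTS} proposed describing a network by the two relations that these quantities define. \textit{Granger connectivity} means a nonzero PDC, that is, a direct link. \textit{Granger influenciability} means a nonzero DTF, whatever route the signal takes. To make the second relation testable they derived DTF's limit laws, complementing the thresholds of Eichler \cite{Eichler}, and found them closely parallel to those of PDC.

Those laws concern one frequency and one fixed model. Absence of influence is a statement about all frequencies. For PDC the corresponding statement is linear in the coefficients. For DTF it is a polynomial system whose Jacobian can lose rank, an obstacle also familiar from impulse responses and multi-step causality \cite{LB,DPR}. Limit laws at a fixed singular point are known in general form for Wald \cite{DRZ} and likelihood ratio \cite{Chernoff,Drton} statistics. Uniform procedures have been based on the curvature of the null set \cite{AM} and developed for particular degeneracies \cite{BN}. When the curvature is unbounded, the bound of \cite{AM} charges one degree of freedom for every parameter. To our knowledge it was not known whether influenciability really carries that cost, or how small an influence the best test can detect.

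We determine how both quantities grow with the number $K$ of channels. The setting is that of \cite{BTS} with Gaussian innovations: the order $p$ and $K$ are fixed while the record grows. In the worst case over a neighbourhood of white noise, both quantities grow as $K^2$, although the number of equations is linear in $K$. The reason is that a network with $7r$ nodes can force all $r^2$ entries of a small \textit{real} matrix to be nearly zero through only $2r$ real equations on its transfer function. No count of equations predicts this, and it is impossible over the complex numbers.

Sec.~\ref{sec:back} fixes notation and Sec.~\ref{sec:results} states the results. Sec.~\ref{sec:ill} illustrates them and Sec.~\ref{sec:disc} discusses their scope. The proofs, with credit for the techniques they borrow, are in the Appendix.

\section{Background}
\label{sec:back}

We observe $n_s$ points, after $p$ initial ones, of the stationary $K$-variate process
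\begin{equation}
\mathbf{x}(n)=\sum_{l=1}^p A(l)\,\mathbf{x}(n-l)+\mathbf{w}(n),
\end{equation}
where the $\mathbf{w}(n)$ are independent $N(0,\Sigma)$ vectors. Put $A=[A(1)\cdots A(p)]$ and
\[
\bar A(z)=I-\sum_{l=1}^pA(l)z^l,\qquad H(z)=\bar A(z)^{-1}.
\]
A \textit{model} is a pair $\theta=(A,\Sigma)$ with $\Sigma$ positive definite and $\det\bar A(z)\ne0$ for $|z|\le1$. \textit{White noise} is the model $(0,I)$.

Fix a source $j$ and a target $i\neq j$, and write $\jj=\sqrt{-1}$. Every DTF variant in \cite{BTS} is a positive multiple of $H_{ij}(e^{-\jj2\pi\lambda})$. The null hypothesis for all of them is therefore
\begin{equation}
\label{eq:null}
H_0:\quad H_{ij}\equiv0 .
\end{equation}
Let $M(z)$ be $\bar A(z)$ without row $j$ and column $i$. Then $H_{ij}=\pm\det M/\det\bar A$, and $\det M$ has zero constant term and degree at most $(K-1)p$. So \eqref{eq:null} says that $A$ lies in the set
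\[
\cZ=\{A\in\R^{K\times Kp}:\det M\equiv0\},
\]
which is cut out by $(K-1)p$ polynomial equations.

Let $\Gamma$ be the covariance matrix of the stacked regressors $\mathbf{x}(n-1),\dots,\mathbf{x}(n-p)$, and put $\|B\|_\theta^2=\tr(\Sigma^{-1}B\Gamma B^T)$. The \textit{size} of the influence of $j$ on $i$ is
\begin{equation}
\label{eq:size}
D(\theta)=\min_{A'\in\cZ}\|A-A'\|_\theta^2 .
\end{equation}
This is the least excess one-step prediction error, standardized by $\Sigma$, of an order $p$ predictor that obeys \eqref{eq:null}. It does not depend on the channel scales, and it vanishes exactly under $H_0$. In the same units the least squares estimator $\hat A$ has error about $K^2p/n_s$, because
\begin{equation}
\label{eq:est}
n_s\|\hat A-A\|_\theta^2\stackrel{d}{\rightarrow}\chi^2_{K^2p}.
\end{equation}
If $\hat\Sigma(A')$ is the residual covariance matrix of the coefficients $A'$, the likelihood ratio statistic, conditional on the initial points, is
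\[
\Lambda=n_s\min_{A'\in\cZ}\log\frac{\det\hat\Sigma(A')}{\det\hat\Sigma(\hat A)} .
\]

\section{Result Overview}
\label{sec:results}

All limits are taken as $n_s\to\infty$ with $K\ge2$ and $p\ge1$ fixed.

\subsection{Null Hypothesis Test}

At each fixed null model, counting equations gives a valid critical value, however singular the model may be.

\begin{theorem}
\label{th:point}
For every model $\theta$ satisfying $H_0$ and every $q>0$,
\[
\limsup P_\theta(\Lambda>q)\le P\big(\chi^2_{(K-1)p}>q\big).
\]
\end{theorem}

This bound is far from uniform. For a compact set $\Theta$ of models, let $\Theta_0$ be its subset on which $H_0$ holds.

\begin{theorem}
\label{th:size}
Let $K\ge7$ and let $\Theta$ be any compact neighbourhood of white noise. For every $q>0$,
\begin{align*}
\liminf\ \sup_{\theta\in\Theta_0}P_\theta(\Lambda>q)&\ \ge\ P\big(\chi^2_{p\lfloor K/7\rfloor^2}>q\big),\\
\limsup\ \sup_{\theta\in\Theta_0}P_\theta(\Lambda>q)&\ \le\ P\big(\chi^2_{pK^2}>q\big).
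\end{align*}
The lower bound persists if the supremum is restricted to models with $\Sigma=I$ and no directed path from $j$ to $i$.
\end{theorem}

At any fixed level, the smallest uniformly valid constant critical value thus has order $K^2p$. The asymptotic size of the test based on $\chi^2_{(K-1)p}$ tends to one as $K$ grows. Multiplying its critical value by a constant does not change this.

\subsection{Detection Limits}

The best sum of error probabilities against influences of size at least $t/n_s$ is
\[
\cE(t,\Theta)=\inf_\varphi\Big\{\sup_{\theta\in\Theta_0}E_\theta\varphi+\sup_{\theta\in\Theta,\ n_sD(\theta)\ge t}E_\theta(1-\varphi)\Big\},
\]
where $\varphi$ ranges over all tests, including randomized ones. Ignoring the data gives a sum of $1$.

\begin{theorem}
\label{th:main}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] Let $\Theta$ be compact and let $q$ be the $1-\alpha$ quantile of $\chi^2_{K^2p}$. Then
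\[
\limsup\cE(5q,\Theta)\le2\alpha ,
\]
and rejecting when $\Lambda>q$ achieves this bound.
\item[(b)] For every compact neighbourhood $\Theta$ of white noise,
\[
\liminf\cE(cK^2,\Theta)\ge0.9 .
\]
\item[(c)] Suppose that $\log p\le cK$. Let $\theta_*$ consist of $K$ independent scalar autoregressions with unit innovation variance and poles $\tanh(3k)$, $0\le k<p$. For every compact neighbourhood $\Theta$ of $\theta_*$,
\[
\liminf\cE\Big(\frac{cK^2p}{\log^2(Kp)},\Theta\Big)\ge0.9 .
\]
\end{enumerate}
Parts (b) and (c) hold even if $\Sigma=I$ is known.
\end{theorem}

The quantile in (a) has order $K^2p$. For fixed $p$, parts (a) and (b) show that the smallest uniformly detectable influence has exact order $K^2/n_s$, which is the order of the estimation error \eqref{eq:est}. Part (c) shows that, in the stated range, the factor $p$ is also needed, up to logarithms.

\section{Illustrations}
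\label{sec:ill}

\begin{example}
Uniformity already fails with four channels. Take $p=1$, $j=1$, $i=4$, $\Sigma=I$ and $A(1)=h/\sqrt{n_s}$, where the only nonzero entries of $h$ are
\[
h_{21}=h_{43}=a,\qquad h_{23}=a^3 .
\]
The network is $1\to2\leftarrow3\to4$, so nothing travels from $1$ to $4$. A matrix $k=h+\Delta$ lies in $\cZ$ exactly when
\begin{gather*}
k_{41}=0,\qquad k_{42}k_{21}+k_{43}k_{31}=0,\\
k_{42}k_{22}k_{21}+k_{42}k_{23}k_{31}+k_{43}k_{32}k_{21}+k_{43}k_{33}k_{31}=0 .
\end{gather*}
For bounded $\Delta$ and $a\to\infty$, the last two equations give
\[
\Delta_{42}=-(1+o(1))\Delta_{31},\qquad \Delta_{32}=(1+o(1))\,a\,\Delta_{31}^2+o(1).
\]
In the limit, three equations impose four conditions: $\Delta_{41}=\Delta_{31}=\Delta_{42}=0$ and $\Delta_{32}\ge0$. The squared distance of a standard Gaussian matrix from this set is an equal mixture of $\chi^2_3$ and $\chi^2_4$. By Proposition~\ref{pr:local}(b), the nominal $5\%$ test has asymptotic size at least $7.4\%$.
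\end{example}

\begin{example}
For $K=128$ and $p=5$ there are $635$ equations, and the nominal $5\%$ critical value is about $695$. Theorem~\ref{th:size} requires at least the corresponding quantile of $\chi^2_{1620}$. The asymptotic size of the nominal test exceeds $0.999$.
\end{example}

\section{Discussion}
\label{sec:disc}

Absence of a direct link is a linear hypothesis of codimension $p$. Its likelihood ratio statistic is asymptotically $\chi^2_p$, uniformly on compact sets of null models. If a link is measured as in \eqref{eq:size}, the noncentrality is $n_s$ times its size, so links of size of order $\sqrt p/n_s$ are detectable for every $K$. The parallel between PDC and DTF at a single frequency \cite{BTS} therefore does not extend to the two relations they define. At fixed order, their worst-case detection limits differ by a factor of order $K^2$.

The models behind Theorem~\ref{th:size} contain no path from source to target, so the failure of the usual calibration does not depend on cancellation between paths. Theorem~\ref{th:main} concerns the full hypothesis \eqref{eq:null}, and its proof does use null models with cancellations.

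These are worst-case statements in which $n_s$ grows first. The unfavourable networks have couplings of order $n_s^{-1/2}$ on widely separated scales, and the record length from which the lower bounds apply may grow very quickly with $K$. The constant $c$ given by the proof is very small. We make no claim about typical networks at moderate record lengths. The best constants, and the exact dependence on $p$ in Theorem~\ref{th:main}, remain open.

\section*{\centering Appendix}
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Propositions}

From now on $n=n_s$. The symbol $\|\cdot\|$ is the Frobenius norm of a matrix or of a tuple of matrices, and $e_k$ is the $k$-th coordinate vector.

We use the standard asymptotics of stable autoregressions \cite{Lut}. Along any sequence of models $\theta_n$ converging to a model $\theta$, the sample matrices $\hat\Gamma$ and $\hat\Sigma=\hat\Sigma(\hat A)$ converge in probability to $\Gamma$ and $\Sigma$. By the martingale central limit theorem, $\sqrt n\,\mathrm{vec}(\hat A-A_n)$ converges in law to $N(0,\Gamma^{-1}\otimes\Sigma)$. Put
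\[
W=n\min_{A'\in\cZ}\tr\big(\hat\Sigma^{-1}(A'-\hat A)\hat\Gamma(A'-\hat A)^T\big).
\]
We have $\hat\Sigma(A')=\hat\Sigma+(A'-\hat A)\hat\Gamma(A'-\hat A)^T$, and $1+\tr X\le\det(I+X)\le e^{\tr X}$ for positive semidefinite $X$. Hence
\begin{equation}
\label{eq:LW}
n\log(1+W/n)\le\Lambda\le W .
\end{equation}

\subsection{Upper Bounds}

The generic structure of singular matrix polynomials is described in \cite{DD}. We need a statement that holds at every point of $\cZ$.

\begin{proposition}
\label{pr:branch}
Through every point of $\cZ$ passes a smooth submanifold of codimension $(K-1)p$ that is contained in $\cZ$.
\end{proposition}

\begin{proof}
Put $m=K-1$. The kernel of $M(0)$ is spanned by $e_j$, so on $\cZ$ the matrix $M(z)$ has rank $m-1$ over $\R(z)$. Let $v(z)$ be a nonzero real polynomial kernel vector of least degree $d$. It has no complex zero, and we normalize it by $v(0)=e_j$.

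By Forney's theory of minimal bases \cite{Forney}, the polynomial rows annihilating $v$ have a basis whose degrees $d_1,\dots,d_{m-1}$ satisfy three properties. Their sum is $d$. The annihilating rows of degree less than $p$ form a space of dimension $\sum_k\max(p-d_k,0)$. Any $m-1$ independent annihilating rows include one of degree at least $\max d_k$. Applied to the rows of $M$, the last property gives $d_k\le p$. So multiplication by $v$, acting on rows of degree less than $p$, has a kernel of dimension $(m-1)p-d$. It therefore maps onto the polynomials of degree less than $p+d$.

Consider the map $(M',v')\mapsto M'v'$, where $M'(0)=M(0)$, $\deg M'\le p$, $v'(0)=e_j$ and $\deg v'\le d$. Its values have zero constant term and lie in a space of dimension $m(p+d)$. We have just shown that its derivative in $M'$ is onto at $(M,v)$. Its zero set is thus locally a manifold of dimension $m^2p+md-m(p+d)=m^2p-mp$.

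The projection of this manifold to $M'$ is an immersion at $(M,v)$. Indeed, $M\dot v=0$ and $\deg\dot v\le d$ make $\dot v$ a constant multiple of $v$, and $\dot v(0)=0$ makes it zero. The image of a small neighbourhood is a submanifold of codimension $mp$ on which $\det M'\equiv0$. The coefficients outside $M$ are left free.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:point}, the upper bound in Theorem~\ref{th:size}, and Theorem~\ref{th:main}(a)]
Restricting the minimum in $W$ to the submanifold of Proposition~\ref{pr:branch} gives a statistic that is at least $\Lambda$. By Wilks' theorem \cite{vdV} it tends to $\chi^2_{(K-1)p}$. This proves Theorem~\ref{th:point}.

By compactness, the other two claims need only be checked along convergent sequences $\theta_n$. Along them, \eqref{eq:est} holds and the estimated norm is $(1+o_P(1))\|\cdot\|_{\theta_n}$. Under $H_0$, taking $A'=A_n$ bounds $W$ by a statistic that tends to $\chi^2_{K^2p}$. Suppose instead that $nD(\theta_n)\ge5q$. With probability tending to $1-\alpha$ we have $n\|\hat A-A_n\|^2_{\theta_n}\le q$. The triangle inequality then gives $W\ge(1-o_P(1))(\sqrt5-1)^2q$, and \eqref{eq:LW} gives $\Lambda>q$.
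\end{proof}

\subsection{The Local Gaussian Problem}

Let
\[
\cN=\{h\in\R^{K\times K}: e_i^T(yI-h)^{-1}e_j=0\text{ identically in }y\}.
\]
This is the set $\cZ$ for $p=1$, and it is invariant under scalar multiplication.

Fix distinct $\beta_1,\dots,\beta_p\in(-1,1)$ and put $P(s)=\prod_k(s-\beta_k)$. For a tuple $\hh=(h_1,\dots,h_p)$ of real $K\times K$ matrices, define $\theta_n(\hh)$ by $\Sigma=I$ and
\begin{equation}
\label{eq:local}
s^p\bar A(1/s)=P(s)\Big[I-\frac1{\sqrt n}\sum_{k=1}^p\frac{\sqrt{1-\beta_k^2}}{s-\beta_k}\,h_k\Big].
\end{equation}
This is an affine bijection between tuples $\hh$ and arrays $A$. The model $\theta_\beta=\theta_n(0)$ consists of independent scalar autoregressions with poles $\beta_k$. Under it, the perturbation of the predictor is $n^{-1/2}\sum_k\sqrt{1-\beta_k^2}\,h_k\,z/(1-\beta_kz)$ applied to $\mathbf{w}$. So $\sqrt n\|\cdot\|_{\theta_\beta}$ becomes the norm
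\[
|\hh|^2=\sum_{k,l}\Omega_{kl}\tr(h_k^Th_l),\qquad
\Omega_{kl}=\frac{\sqrt{(1-\beta_k^2)(1-\beta_l^2)}}{1-\beta_k\beta_l}.
\]
The matrix $\Omega$ is positive definite with unit diagonal. Distances between tuples $\hh$ refer to this norm, and $\xi$ denotes a standard Gaussian vector for it.

\begin{proposition}
\label{pr:local}
Let $\cN_n$ be the set of $\hh$ for which the coefficients in \eqref{eq:local} lie in $\cZ$.
\begin{enumerate}
\item[(a)] Every accumulation point of a sequence $\hh_n\in\cN_n$ lies in $\cN^p$, and every point of $\cN^p$ is the limit of such a sequence.
\item[(b)] For fixed $\hh$, $nD(\theta_n(\hh))\to\dist^2(\hh,\cN^p)$. Under $\theta_n(\hh)$, the statistic $\Lambda$ converges in law to $\dist^2(\hh+\xi,\cN^p)$.
\item[(c)] Suppose that $\hh^0$ and $\hh^1$ are finitely valued random tuples, independent of $\xi$, with $\hh^0\in\cN^p$ and $\dist^2(\hh^1,\cN^p)>t$. If the laws of $\hh^0+\xi$ and $\hh^1+\xi$ are within $0.1$ in total variation, then $\liminf\cE(t,\Theta)\ge0.9$ for every compact neighbourhood $\Theta$ of $\theta_\beta$.
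\end{enumerate}
\end{proposition}

\begin{proof}
(a) The minor of \eqref{eq:local} without row $j$ and column $i$ has degree less than $(K-1)p$ in $s$. It is therefore zero exactly when it vanishes to order $K-1$ at each $\beta_k$. Put $\epsilon=n^{-1/2}$ and $s=\beta_k+\epsilon\sqrt{1-\beta_k^2}\,y$. After division by $\epsilon\sqrt{1-\beta_k^2}\,P'(\beta_k)$, the matrix \eqref{eq:local} is polynomial in $(y,\hh,\epsilon)$ and equals $yI-h_k$ at $\epsilon=0$. Collect the coefficients of $1,y,\dots,y^{K-2}$ in its minor, for all $k$. This gives a polynomial map $\Phi$ with
\[
\cN_n=\{\hh:\Phi(\hh,n^{-1/2})=0\},\qquad\Phi(\hh,0)=(\phi(h_1),\dots,\phi(h_p)),
\]
where $\phi(h)\in\R^{K-1}$ lists all the coefficients of the minor of $yI-h$. Since $\cN=\phi^{-1}(0)$, the first claim follows by continuity. By the implicit function theorem, the second follows if $d\phi$ is onto on a dense subset of $\cN$.

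Take $h\in\cN$ and let $V$ be the span of the vectors $h^ke_j$, $k\ge0$, with $d=\dim V$. Then $e_i\in V^\perp$, and $h$ is block triangular on $V\oplus V^\perp$, with diagonal blocks $h'$ and $h''$. The vector $e_j$ is cyclic for $h'$. An arbitrarily small change of $h''$ keeps $h$ in $\cN$ and makes $e_i$ cyclic for $h''^T$. The derivative of the minor in a direction $X:V\to V^\perp$ is
\[
\pm\det(yI-h'')\det(yI-h')\;e_i^T(yI-h'')^{-1}X(yI-h')^{-1}e_j .
\]
By cyclicity, these derivatives include all products of a polynomial of degree less than $K-d$ with one of degree less than $d$. Thus $d\phi$ is onto.

(b) By (a), $\dist(\cdot,\cN_n)\to\dist(\cdot,\cN^p)$ uniformly on bounded sets. The local coordinates of $\hat A$ converge in law to $\hh+\xi$, and the norms in $D$ and $W$ converge to $|\cdot|$. Now use \eqref{eq:LW}.

(c) Replace each value of $\hh^0$ by a sequence in $\cN_n$ that converges to it. By (b), the values of $\hh^1$ eventually give models with $nD\ge t$. All these models eventually lie in $\Theta$. When $\hh_n\to\hh$, the log likelihood ratio of $\theta_n(\hh_n)$ to $\theta_\beta$ is $\langle\hh,\xi_n\rangle-|\hh|^2/2+o_P(1)$ under $\theta_\beta$, where $\xi_n$ converges in law to $\xi$. The limiting likelihood ratios have mean one, so the likelihood ratios are uniformly integrable. The total variation distance between the two mixtures of data laws therefore converges to its Gaussian counterpart. The error probabilities of any test sum to at least one minus that distance.
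\end{proof}

\subsection{A Definite Combination of Transfer Function Values}

For $a=1,\dots,r$ put $\alpha_a=(a-\frac12)\pi/r$. Define $u_a\in\mathbb{C}^r$ and $B_a\in\mathbb{C}^{r\times r}$ by
\[
(u_a)_k=e^{\jj(k-1/2)\alpha_a},\qquad
(B_a)_{kl}=\frac{e^{-\jj t\alpha_a}-\cos(t\pi/2r)}{\sin(t\pi/2r)},\quad t=k+l-1 .
\]
The $u_a$ are linearly independent, by Vandermonde's determinant. All entries of $B_1$ equal $-\jj$, and $(B_{a+1}-B_a)_{kl}=-2\jj e^{-\jj(k+l-1)a\pi/r}$. With $B_0=0$, \textit{every increment $B_a-B_{a-1}$ thus has rank one}. This is what will keep the number of nodes linear in $r$. Put
\[
f_a(G)=u_a^TG(I-B_aG)^{-1}u_a .
\]

\begin{proposition}
\label{pr:definite}
There is $\tau_0>0$, depending on $r$, with the following property. For every real $r\times r$ matrix $G$ with $0<\|G\|\le\tau_0$, the matrices $I-B_aG$ are invertible and $\mathrm{Re}\sum_af_a(G)>0$.
\end{proposition}

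The linear parts of the $f_a$ vanish on the matrices whose antidiagonal sums are zero. Johnston \cite{Johnston} showed that this subspace supports no state with positive partial transpose, which suggested looking for a definite form here.

\begin{proof}
For integers $m$, the sum $\sum_{a=1}^r\cos(m\alpha_a)$ equals $r$ if $m=0$ and equals $0$ if $0<|m|<2r$. Expand
\[
f_a(G)=u_a^TGu_a+u_a^TGB_aGu_a+O(\|G\|^3).
\]
Since $(u_a)_k(u_a)_l=e^{\jj(k+l-1)\alpha_a}$ and $0<k+l-1<2r$, the linear term of $\mathrm{Re}\sum_af_a$ vanishes. The quadratic term is
\[
Q(G)=r\sum_{k+l'=l+k'}\frac{G_{kl}G_{k'l'}}{\sin\big((l+k'-1)\pi/2r\big)} .
\]
In this sum $k-l=k'-l'$, and $l+k'-1$ is the average of $k+l-1$ and $k'+l'-1$. Euler's integral $\pi/\sin\pi x=\int_0^\infty w^{x-1}(1+w)^{-1}dw$, valid for $0<x<1$, now gives
\begin{equation}
\label{eq:sos}
Q(G)=\frac r\pi\sum_{|d|<r}\int_0^\infty\Big(\sum_{k-l=d}G_{kl}\,w^{(k+l-1)/4r}\Big)^2\frac{dw}{w(1+w)} .
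\end{equation}
The exponents within each inner sum are distinct. So $Q$ is positive definite, and it dominates the cubic remainder near zero.
\end{proof}

\subsection{Realization by Networks}

The first step magnifies one block of a perturbation until the other blocks no longer matter. A star denotes the adjoint of a linear map.

\begin{proposition}
\label{pr:embed}
Let $F$ be a real square matrix of size at most $K$. Let $E$ be injective and $C$ surjective real matrices with $CE=0$, and let $\mathbf{b},\mathbf{c}$ be nonzero real vectors. Put
\[
\psi(y,G)=\mathbf{c}^T(yI-F-EGC)^{-1}\mathbf{b},
\]
and assume that $\psi(\cdot,0)\equiv0$. Let $L>0$, let $\mathcal{O}$ be an open set of real matrices, and let $\mathcal{Y}$ be a finite set of nonreal numbers. Assume that for $\|G\|\le L$ no point of $\mathcal{Y}$ is an eigenvalue of $F+EGC$, and that $\psi(\cdot,G)$ vanishes on $\mathcal{Y}$ only if $G\in\mathcal{O}$.

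Then there are a matrix $h\in\cN$, whose graph has no path from $j$ to $i$, and a linear isometry $J$ into $\R^{K\times K}$ such that
\begin{enumerate}
\item[(i)] $h+JG\in\cN$ whenever $\psi(\cdot,G)\equiv0$;
\item[(ii)] $h+\Delta\in\cN$ and $\|\Delta\|\le L$ imply $J^*\Delta\in\mathcal{O}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Pad the system with zeros to size $K$. Since $CE=0$, there is a basis in which $E$ is the inclusion of the first coordinates and $C$ is the projection onto a disjoint set of last coordinates. In this basis $JG=EGC$ is an isometry. Let $U=\mathrm{diag}(\gamma I,I,\gamma^{-1}I)$, with the outer blocks on these two sets, and put $h=\gamma^2U^{-1}FU$. Then
\[
h+\Delta=\gamma^2U^{-1}\big(F+E(J^*\Delta)C+\Delta'\big)U,\qquad\|\Delta'\|\le\|\Delta\|/\gamma
\]
for $\gamma\ge1$, and $\Delta'=0$ if $\Delta=JG$.

For the moment use $U^{-1}\mathbf{b}$ and $U\mathbf{c}$ in place of $e_j$ and $e_i$. Then (i) is immediate. If (ii) failed along a sequence $\gamma\to\infty$, a subsequence of the matrices $J^*\Delta$ would converge to some $G\notin\mathcal{O}$ with $\|G\|\le L$ and $\psi(\cdot,G)=0$ on $\mathcal{Y}$. This is excluded, so (ii) holds for large $\gamma$.

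The smallest $h$-invariant subspace containing $U^{-1}\mathbf{b}$ is orthogonal to $U\mathbf{c}$. An orthogonal change of basis makes it a coordinate subspace and turns these two vectors into multiples of $e_j$ and $e_i$. This preserves norms and leaves no path from $j$ to $i$.
\end{proof}

Next we realize the data of Proposition~\ref{pr:definite}. Let $X_0=0,X_1,\dots,X_r$ be complex matrices whose increments $X'_b=X_b-X_{b-1}$ have rank at most one. For a centre $y_0>0$ and small $\eta>0$, put $y_*=y_0+\jj\eta$, $y_a=y_*+\eta^{2a+1}$ and
\begin{equation}
\label{eq:interp}
X(y)=\sum_{b=1}^r\Big(\frac{\eta^{2b}X'_b}{y-y_*+\eta^{2b}}+\frac{\eta^{2b}\,\overline{X'_b}}{y-\bar y_*+\eta^{2b}}\Big).
\end{equation}
This function is real and strictly proper, and it has a real state space realization with $2r$ states. Let $\eta\to0$. At $y=y_a$, the coefficient of $X'_b$ tends to $1$ if $b\le a$ and to $0$ otherwise, while the conjugate terms are $O(\eta)$. Hence $X(y_a)\to X_a$. Outside any neighbourhood of $y_0$, $X(y)\to0$ uniformly.

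Let $u(y)$ and $B(y)$ be obtained in this way from the $u_a$ and the $B_a$. A \textit{probe} centred at $y_0$ is the system with $6r$ states that receives a scalar source signal $x$ and an $r$-vector $g$, and returns
\[
o=u(y)x+B(y)g\qquad\text{and the target signal}\qquad u(y)^Tg .
\]
The three terms use separate states. For small $\eta$ the map from states to $o$ is onto, because the vectors $u(y_a)$ are independent. Closing the loop by $g=Go$ gives the transfer function
\begin{equation}
\label{eq:loop}
u(y)^TG\big(I-B(y)G\big)^{-1}u(y)
\end{equation}
from source to target. Its value at $y_a$ tends to $f_a(G)$.

For integers $T\ge1$ and $1\le\rho\le r$, let $\cC(T,r,\rho)$ be the set of tuples $(G_1,\dots,G_T)$ of real $r\times r$ matrices of the form
\begin{equation}
\label{eq:C}
G_t=YX_t+Y_tX,\qquad Y,Y_t\in\R^{r\times\rho},\quad X,X_t\in\R^{\rho\times r}.
\end{equation}
Equivalently, there are orthogonal projections $\Pi,\Pi'$ of rank $r-\rho$ with $\Pi G_t\Pi'=0$ for all $t$. This set is closed and invariant under scalar multiplication.

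\begin{proposition}
\label{pr:sets}
Let $L,\delta>0$. In each of the following cases there are a matrix $h\in\cN$, with no path from $j$ to $i$, and a linear isometry $J$ into $\R^{K\times K}$ with the stated properties.
\begin{enumerate}
\item[(a)] If $K\ge7r$, then $J$ is defined on $\R^{r\times r}$, and
\[
h+\Delta\in\cN,\ \|\Delta\|\le L\quad\Longrightarrow\quad\|J^*\Delta\|<\delta .
\]
\item[(b)] If $K\ge(12T+7)r$ and $\cC=\cC(T,r,\rho)$, then $J$ is defined on $(\R^{r\times r})^T$, and
\begin{align}
G\in\cC,\ \|G\|\le L&\quad\Longrightarrow\quad\dist(h+JG,\cN)<\delta,\label{eq:in}\\
h+\Delta\in\cN,\ \|\Delta\|\le L&\quad\Longrightarrow\quad\dist(J^*\Delta,\cC)<\delta.\label{eq:out}
\end{align}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take one probe centred at $1$. Add $r$ states that realize $g=\tau y^{-1}q$ from a new input $q$, where $\tau=\tau_0/L$. Let $F$ be the state matrix of this system with $7r$ states. Let $E$ inject $q$, let $C$ read $o$, and let $\mathbf{b}$ and $\mathbf{c}$ describe the source and the target. Then $E$ is injective, $C$ is surjective, $CE=0$ and $\psi(\cdot,0)\equiv0$.

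The feedback $q=Go$ gives \eqref{eq:loop} with $\tau G/y$ in place of $G$. Moreover,
\[
\det(yI-F-EGC)=\det(yI-F)\det\big(I-\tau B(y)G/y\big).
\]
For small $\eta$ this is nonzero at every $y_a$ when $\|G\|\le L$. Also $\psi(y_a,G)\to f_a(\tau G)$ uniformly on that ball. By Proposition~\ref{pr:definite}, $\max_a|f_a(\tau G)|$ is bounded away from zero on the compact set $\delta\le\|G\|\le L$. So for small $\eta$ Proposition~\ref{pr:embed} applies with $\mathcal{O}=\{\|G\|<\delta\}$.

(b) We use positive parameters $\epsilon,\mu,\tau,\eta$, chosen small in this order. Put $m_t(y)=\mu(y+t)^{-2}$ for $t=1,\dots,T$. The functions $1,(y+1)^{-2},\dots,(y+T)^{-2}$ are linearly independent. We can therefore fix $T+1$ positive centres at which their matrix of values is invertible. Connect probes at these centres in parallel, so that $u(y)$ and $B(y)$ are now sums over the probes.

Introduce inputs $q,q_t$ of dimension $r$, inputs $q'_t,q''$ of dimension $\rho$, and outputs $o',o''_t$ of dimension $\rho$, related by
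\[
g=\frac\tau y\Big(q+\epsilon\sum_tm_tq_t\Big),\qquad o'=\sum_tm_tq'_t,\qquad o''_t=m_tq''.
\]
Each filter $m_t$ is realized by a chain of two states per coordinate. The total number of states is at most $6r(T+1)+r+6Tr=(12T+7)r$. Let $E$ inject the inputs $q,q_t,q'_t,q''$ and let $C$ read the outputs $o,o',o''_t$. Different inputs enter different states, different outputs read different states, and no output reads a state that an input enters. So $E$ is injective, $C$ is surjective and $CE=0$.

Let $\mathbf{G}$ be a feedback matrix from all outputs to all inputs, with blocks written $\mathbf{G}[q,o]$ and so on. Eliminating the auxiliary signals gives $g=\tau y^{-1}\Psi(y,\mathbf{G})\,o$. For $\|\mathbf{G}\|\le L$, $y$ near the centres and $\mu$ small, this elimination is nonsingular, and uniformly
\begin{align}
\Psi(y,\mathbf{G})&=\mathbf{G}[q,o]+\sum_tm_t(y)V_t+O(\mu^2),\label{eq:Psi}\\
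V_t&=\epsilon\,\mathbf{G}[q_t,o]+\mathbf{G}[q,o']\,\mathbf{G}[q'_t,o]+\mathbf{G}[q,o''_t]\,\mathbf{G}[q'',o].\nonumber
\end{align}
If $\Psi$ vanishes at all the centres, inverting the matrix of values gives $V_t=O(\mu)$. By \eqref{eq:C}, the tuple $(\mathbf{G}[q_t,o])_t$ is then within $O(\mu/\epsilon)$ of $\cC$. For small $\mu$ it follows that $\mathbf{G}$ belongs to
\[
\mathcal{O}=\big\{\mathbf{G}:\dist\big((\mathbf{G}[q_t,o])_t,\cC\big)<\delta\big\}.
\]

Choose $\tau$ so that the real matrix $\tau\Psi(y_0,\mathbf{G})/y_0$ has norm at most $\tau_0$ at every centre $y_0$, for all $\|\mathbf{G}\|\le L$. At the points $y_a$ belonging to that centre, $\psi(y_a,\mathbf{G})$ tends uniformly to $f_a(\tau\Psi(y_0,\mathbf{G})/y_0)$ as $\eta\to0$. Both the auxiliary loop and the probe loop are nonsingular there for small $\eta$, so these points are not eigenvalues of $F+E\mathbf{G}C$. By Proposition~\ref{pr:definite}, the limits do not all vanish at any point of the compact set $\{\|\mathbf{G}\|\le L\}\setminus\mathcal{O}$. So Proposition~\ref{pr:embed} applies for small $\eta$. Let $J$ be the restriction of its isometry to the blocks $\mathbf{G}[q_t,o]$. This proves \eqref{eq:out}.

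Finally let $G\in\cC$ with $\|G\|\le L$. In \eqref{eq:C} we may take $Y$ and $X^T$ with orthonormal columns, $X_t=Y^TG_t$ and $Y_t=(I-YY^T)G_tX^T$. Then $\sum_t(\|X_t\|^2+\|Y_t\|^2)\le L^2$. Set
\begin{gather*}
\mathbf{G}[q_t,o]=G_t,\qquad\mathbf{G}[q,o']=-\sqrt\epsilon\,Y,\qquad\mathbf{G}[q'_t,o]=\sqrt\epsilon\,X_t,\\
\mathbf{G}[q,o''_t]=-\sqrt\epsilon\,Y_t,\qquad\mathbf{G}[q'',o]=\sqrt\epsilon\,X,
\end{gather*}
and set all other blocks to zero. For this feedback \eqref{eq:Psi} has no remainder and every $V_t$ is zero. Hence $\Psi\equiv0$ and $\psi\equiv0$. Proposition~\ref{pr:embed}(i) gives a point of $\cN$ within $\sqrt{\epsilon(2\rho+L^2)}$ of $h+JG$. Choosing $\epsilon<\delta^2/(2\rho+L^2)$ at the outset proves \eqref{eq:in}.
\end{proof}

\subsection{Critical Values}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:size}]
Choose the $\beta_k$ distinct and so small that $\theta_\beta$ is interior to $\Theta$. Take $h$ and $J$ from Proposition~\ref{pr:sets}(a) with $r=\lfloor K/7\rfloor$, and put $\hh^\circ=(h,\dots,h)$. The models $\theta_n(\hh^\circ)$ have no path from $j$ to $i$, and they eventually lie in $\Theta_0$. By Proposition~\ref{pr:local}(b), under them $\Lambda$ converges in law to $\dist^2(\hh^\circ+\xi,\cN^p)$.

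Let $\hh^\circ+\Delta$ be a point of $\cN^p$ nearest to $\hh^\circ+\xi$. Since $\hh^\circ\in\cN^p$, we have $|\Delta|\le2|\xi|$. So all $\|\Delta_k\|\le L$ outside an event whose probability tends to zero as $L\to\infty$, whatever $h$ is. In that case $\|J^*\Delta_k\|<\delta$ for every $k$.

The map $\mathcal{P}:(\Delta_k)_k\mapsto(JJ^*\Delta_k)_k$ is an orthogonal projection for $|\cdot|$, of rank $pr^2$. Therefore
\[
|\xi-\Delta|\ge|\mathcal{P}\xi|-|\mathcal{P}\Delta|\ge|\mathcal{P}\xi|-p\delta,
\]
and $|\mathcal{P}\xi|^2$ has the law $\chi^2_{pr^2}$. Let $L\to\infty$ and $\delta\to0$.
\end{proof}

\subsection{Indistinguishable Priors}

The first pair of priors compares a random tuple with a direct sum of two random tuples in a hidden basis. That limiting trace moments need not reveal a direct sum is exploited, for a different purpose, by Farah, Jekel and Pi \cite{FJP}. We need a bound in total variation.

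\begin{proposition}
\label{pr:hidden}
There is an absolute constant $\sigma>0$ with the following property. For even $r\ge4$ and $\cC=\cC(120,r,r/2)$, there are random tuples $G^0\in\cC$ and $G^1$ such that
\begin{enumerate}
\item[(i)] $\dist(G^1,\cC)\ge\sigma r$ with probability at least $0.99$;
\item[(ii)] after independent $N(0,1)$ noise is added to every entry, the laws of $G^0$ and $G^1$ are within $0.01$ in total variation.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $T=120$. Let $Z=(Z_1,\dots,Z_T)$ have independent standard Gaussian entries. Independently, let $S$ and $S'$ be independent uniformly distributed symmetric orthogonal matrices of trace zero. Put
\[
G^1_t=\sigma Z_t,\qquad G^0_t=\sigma(Z_t+SZ_tS')/\sqrt2 .
\]
Since $SG^0_tS'=G^0_t$, we have $(I+S)G^0_t(I-S')=0$. Thus $G^0\in\cC$.

(i) The distance from $Z$ to $\cC$ is the minimum of $\|(\Pi Z_t\Pi')_t\|$ over pairs of projections of rank $r/2$. By the volume bound, these projections have a $1/32$-net in operator norm with at most $65^{r^2}$ elements. For a fixed pair the squared norm is $\chi^2_d$ with $d=Tr^2/4=30r^2$, and Chernoff's inequality gives $P(\chi_d^2\le d/4)\le e^{-0.318d}$. Outside probability $e^{-r^2}$, the norm is therefore at least $r\sqrt T/4$ for all pairs in the net. Outside another probability $e^{-r^2}$, we have $\|Z\|\le2r\sqrt T$, and then passing from the net to an arbitrary pair loses at most $r\sqrt T/8$. What remains exceeds $r$.

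(ii) Divide the noisy observations by $\sqrt{1+\sigma^2}$ and put $\kappa=\sigma^2/(1+\sigma^2)$. Under $G^1$ they are standard Gaussian. Under $G^0$, given $S$ and $S'$, the $T$ matrices are independent centred Gaussians with covariance $I+\kappa S\otimes S'$.

For symmetric $X_1,X_2$ of operator norm less than one, the densities of $N(0,I+X_1)$ and $N(0,I+X_2)$ relative to $N(0,I)$ have inner product $\det(I-X_1X_2)^{-1/2}$. Let $(S_1,S'_1)$ and $(S_2,S'_2)$ be independent copies of $(S,S')$, and put
\[
V=S_2S_1,\qquad a_m=\tr V^m,\qquad a'_m=\tr(S'_2S'_1)^m .
\]
The chi-square divergence between the two noisy laws is then
\begin{equation}
\label{eq:second}
E\exp\Big(\frac T2\sum_{m\ge1}\frac{\kappa^{2m}}m\,a_ma'_m\Big)-1 .
\end{equation}

We bound $a_m$ uniformly in $r$. Below, $C_1,C_2,\dots$ are absolute constants. Given $S_1$, write $S_2=OS_1O^T$ with $O$ uniform on $SO(r)$. Then $a_m$ is a $2m\sqrt r$-Lipschitz function of $O$ in Frobenius norm. A centred $\ell$-Lipschitz function on $SO(r)$, $r\ge4$, has subgaussian norm at most $C_1\ell/\sqrt r$ \cite[Ch.~5]{Meckes}. So $a_m-Ea_m$ has subgaussian norm at most $2C_1m$.

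For the mean we integrate by parts. For antisymmetric $X$, the quantity $E\tr\big(X(e^{sX}S_2e^{-sX}S_1)^m\big)$ does not depend on $s$. Differentiating at zero gives
\[
E\sum_{l=0}^{m-1}\Big(\tr(XV^lXV^{m-l})-\tr(XV^lS_2XS_1V^{m-1-l})\Big)=0 .
\]
Sum over an orthonormal basis of antisymmetric matrices, using the identity $\sum_X\tr(XYXY')=\frac12\big(\tr(Y^TY')-\tr Y\tr Y'\big)$. The matrix $V^lS_2$ is symmetric and conjugate to $S_1$ or $S_2$, so it has trace zero. We obtain
\[
E\sum_{l=0}^{m-1}\big(a_{m-2l}-a_la_{m-l}-a_m\big)=0 .
\]
Since $a_0=r$ and $|a_l|\le r$ for every integer $l$, this implies
\[
|Ea_m|\le2m+\sum_{l=1}^{m-1}E|a_l| .
\]
Together with the concentration bound, induction gives $E|a_m|\le C_2(2^m-1)$. So $a_m$ and $a'_m$ have subgaussian norm at most $C_32^m$, and $a_ma'_m$ has subexponential norm at most $C_3^24^m$.

For $\kappa\le1/4$, the exponent in \eqref{eq:second} thus has subexponential norm at most $C_4\kappa^2$. Hence \eqref{eq:second} tends to zero with $\sigma$, uniformly in $r$. Total variation is at most its square root.
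\end{proof}

The second pair is needed only for the dependence on $p$. It uses moment matching by Chebyshev polynomials, as in \cite{WY}. Th\'epaut and Verzelen \cite{TV} applied moment matching to singular values.

\begin{proposition}
\label{pr:rank}
Let $r$ be a positive multiple of $16$, $R=r/2$, $\cC=\cC(1,r,3r/16)$, and let $N\ge2$ be an integer. There are random matrices $G^0,G^1$ such that
\[
P(G^0\notin\cC)\le e^{-R/72},\qquad\dist(G^1,\cC)\ge R/(4N).
\]
After independent $N(0,\frac12)$ noise is added to every entry, their laws are within $R2^{-N}$ in total variation.
\end{proposition}

\begin{proof}
Here $\cC$ is the set of matrices of rank at most $3R/4$. Interpolate at the $N+1$ Chebyshev extrema of $[N^{-2},1]$. This represents evaluation at $0$, on polynomials of degree at most $N$, by a signed measure $\nu_+-\nu_-$ of total mass one on that interval. Its weights alternate in sign, so the sum of their absolute values is the absolute value at $0$ of the Chebyshev polynomial of the interval. This is $\cosh(2N\,\mathrm{artanh}(1/N))<5$. Thus $\nu_+$ has mass at most $3$.

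Normalize $\nu_-$ plus a unit mass at $0$ to a probability law $\pi_0$, and normalize $\nu_+$ to a probability law $\pi_1$. Their first $N$ moments agree, $\pi_0(\{0\})\ge1/3$, and $\pi_1$ lives on $[N^{-2},1]$.

Let $(x_k)$ and $(y_k)$ be independent uniform orthonormal $R$-frames in $\R^r$. For $b=0,1$, draw $t_1,\dots,t_R$ independently from $\pi_b$ and put
\[
G^b=\frac{\sqrt R}2\sum_{k=1}^R\sqrt{t_k}\;x_ky_k^T .
\]
By Hoeffding's inequality, at least $R/4$ of the $t_k$ vanish under $\pi_0$, outside probability $e^{-R/72}$. Under $\pi_1$ there are $R$ singular values of size at least $\sqrt R/(2N)$, which gives the distance bound.

Change the law of one $t_k$ at a time, conditioning on the other weights and frame vectors. Then $x_k$ and $y_k$ are independent and uniform on unit spheres in dimension $R+1$. For two independent such vectors $x,x'$, odd moments of $x^Tx'$ vanish, and $(E(x^Tx')^{2m})^2\le(2m)!/R^{2m}$. Let $d_m$ be the difference of the $m$-th moments of $\pi_0$ and $\pi_1$. The squared $L^2$ distance between the two likelihood ratios relative to pure noise is
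\[
\sum_{m\ge0}\frac{(R/2)^{2m}}{(2m)!}\,d_m^2\,\big(E(x^Tx')^{2m}\big)^2\le\sum_{m>N}4^{-m}\le4^{-N}.
\]
Each of the $R$ changes therefore costs at most $2^{-N}$ in total variation.
\end{proof}

\subsection{Detection Limits}

Translating a standard Gaussian law by a vector of length $\epsilon$ changes it by at most $\epsilon$ in total variation. So a prior can be replaced by a finitely supported one, on any set that carries it, with an arbitrarily small effect on the noisy law. Conditioning a prior on an event changes the noisy law by at most the probability of the complementary event.

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Choose the $\beta_k$ distinct and so small that $\theta_\beta$ is interior to $\Theta$. Put
\[
w=\Omega^{-1}e_1\big/\sqrt{(\Omega^{-1})_{11}}\in\R^p .
\]
Then $w^T\Omega w=1$, $w_1\ge1$ and $\Omega w=e_1/w_1$. For any isometry $J$, the map $\mathcal{J}G=(w_kJG)_k$ is therefore an isometry for $|\cdot|$, and $\mathcal{J}^*\Delta=J^*\Delta_1/w_1$.

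Let $r$ be the largest even integer not exceeding $K/1447$, and suppose first that $r\ge4$. Take $\cC$, $G^0$ and $G^1$ from Proposition~\ref{pr:hidden}. After conditioning and approximation, both tuples are finitely valued, $G^0\in\cC$, $\dist(G^1,\cC)\ge\sigma r$, and the noisy laws are within $0.05$. Apply Proposition~\ref{pr:sets}(b) with $T=120$ and $\delta\le\min(0.01/p,\sigma r/2)$. Take $L$ large enough for all the points considered below, which lie in a bounded set that does not depend on $h$ or $J$. Put $\hh^\circ=(h,\dots,h)$.

By \eqref{eq:in}, applied to each $w_kG^0$, there is $\hh^0\in\cN^p$ within $p\delta$ of $\hh^\circ+\mathcal{J}G^0$. Put $\hh^1=\hh^\circ+\mathcal{J}G^1$. The laws of $\hh^0+\xi$ and $\hh^1+\xi$ are within $0.06$.

Suppose that $\hh^\circ+\Delta\in\cN^p$ and $|\Delta-\mathcal{J}G^1|\le\sigma r/2$. By \eqref{eq:out}, $\dist(\mathcal{J}^*\Delta,\cC)<\delta/w_1\le\sigma r/2$. Also $\|\mathcal{J}^*\Delta-G^1\|\le\sigma r/2$. This contradicts $\dist(G^1,\cC)\ge\sigma r$. Hence $\dist^2(\hh^1,\cN^p)>\sigma^2r^2/4$, and Proposition~\ref{pr:local}(c) gives the claim.

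For the finitely many remaining $K$, take $\hh^0=0$ and $\hh^1=0.05\,(w_ke_ie_j^T)_k$. The $(i,j)$ entry vanishes on $\cN$, so $\hh^1$ is orthogonal to $\cN^p$ and $\dist(\hh^1,\cN^p)=0.05$. The claim follows after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
We may assume that $K$ exceeds an absolute constant. Otherwise a small enough $c$ forces $p=1$, and then $\theta_*$ is white noise and (b) applies.

Take $\beta_k=\tanh(3(k-1))$, so that $\theta_\beta=\theta_*$ and $\Omega_{kl}=1/\cosh(3(k-l))$. The off-diagonal row sums of $\Omega$ are less than $1/2$, so its eigenvalues lie in $[\frac12,2]$. Thus $|\hh|^2\ge\frac12\sum_k\|h_k\|^2$. Also $\xi$, whose covariance is $\Omega^{-1}\otimes I$, is the sum of an array of independent $N(0,\frac12)$ entries and an independent Gaussian remainder.

Let $r$ be the largest multiple of $16$ not exceeding $K/19$. Put $R=r/2$ and $N=\lceil\log_2(100pR)\rceil$. For large $K$ and small $c$, the assumption on $p$ gives $pe^{-R/72}\le0.01$. Take $p$ independent copies $G^b_1,\dots,G^b_p$ of each matrix in Proposition~\ref{pr:rank}. After conditioning and approximation, they are finitely valued, every $G^0_k$ lies in $\cC$, every $G^1_k$ is at distance at least $R/(4N)$ from $\cC$, and the joint noisy laws are within $0.05$.

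Apply Proposition~\ref{pr:sets}(b) with $T=1$, large $L$ and $\delta\le\min(0.01/p,R/(8N))$. By \eqref{eq:in}, there is $\hh^0\in\cN^p$ within $p\delta$ of $(h+JG^0_k)_k$. Put $\hh^1=(h+JG^1_k)_k$. Adding the independent remainder of $\xi$ cannot increase total variation, so the laws of $\hh^0+\xi$ and $\hh^1+\xi$ are within $0.06$.

As in the previous proof, \eqref{eq:out} shows that each $h+JG^1_k$ is at Frobenius distance greater than $R/(8N)$ from $\cN$. Therefore
\[
\dist^2(\hh^1,\cN^p)>\frac{pR^2}{128N^2}\ge\frac{cK^2p}{\log^2(Kp)},
\]
and Proposition~\ref{pr:local}(c) completes the proof. All the models used in (b) and (c) have $\Sigma=I$.
\end{proof}

\end{document}
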